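# A Volume Inequality for Nearly Optimal Bases, and Parametric Linear Programming with Noise in the Matrix Alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a volume inequality for $m\times n$ matrix games. Let $K$ be a Borel set of matrices with entries in $[-1,1]$, and let $0<\eta\le1$. For each matrix in $K$, count the bases that are optimal for some matrix within entrywise distance $\eta^2/(256\min(m,n)^{3/2})$. The integral of this count over $K$ is at most the volume of the $\eta$-neighbourhood of $K$.

We apply this to linear programs whose data $(A,b,c)$ depend polynomially on $k$ parameters, with $|a_{ij}|\le1$ and no bound on $b$ and $c$. One random matrix is added to $A$. Its entries are independent, lie in $[-1,1]$, and have unimodal densities bounded by $1/\sigma$. Nothing else is perturbed. For fixed $k$, the expected number of bases that are optimal for some parameter value, with nonzero primal and dual solutions, is polynomial in $m$, $n$, $1/\sigma$ and the degree. The bound survives rounding the noise to logarithmically many bits per entry.

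**Key words:** *well posedness, parametric linear programming, matrix games, smoothed analysis*

**Mathematics Subject Classification:** *90C31, 90C05, 49K40, 91A05*

## 1 Introduction

A genericity theorem in optimization asserts that, within some class, almost every problem has exactly one solution, and that this solution withstands small changes of the data. Such a theorem does not say how small the changes must be. Nor does it say how many different solutions appear when the data travel a long way, which is what determines the cost of sensitivity analysis and of pivoting methods.

Lucchetti, Radrizzani and Villa [11] study genericity for the linear program $\inf\{cx: Ax\ge b\}$ under a severe restriction: $b$ and $c$ are fixed, and only $A$ varies. Their main theorem places the ill posed matrices in the zero sets of finitely many determinants. They end by asking about programs with sign constraints, which should not be perturbed either. The determinants are exponentially many, and a single line of linear programs can have exponentially many optimal bases [12]. We show that a small perturbation of the matrix alone reduces this number to a polynomial in expectation, once bases with a zero primal or dual solution are set aside.

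Our main result, Theorem 3.2, is the volume inequality stated in the abstract. It implies that a randomly perturbed matrix game has, on average, only a bounded number of optimal bases in a whole ball of inverse polynomial radius around it. Counting the optimal bases of a family of problems then amounts to covering the family by such balls. This gives Theorem 4.3, the polynomial bound for families of linear programs with a fixed number of parameters. In that theorem:

- the parameters may enter the matrix as well as $b$ and $c$, and may do so nonlinearly;
- the vectors $b$ and $c$, and the sign constraints, are neither perturbed nor normalized;
- the noise may be uniform, Gaussian, or confined to a grid of inverse polynomial mesh.

Section 5 gives three applications: the number of ill posed problems on a segment of matrices, the self-dual simplex method, and games of fixed rank.

We now compare with earlier work. The qualitative ancestor of our inequality, which also motivated [11], is due to Bohnenblust, Karlin and Shapley [7].

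**Theorem 1.1.** *The $m\times n$ matrices whose zero sum game has exactly one pair of optimal strategies form an open dense set.*

Quantitative versions for Gaussian noise were obtained by Spielman and Teng [15] for linear programs with all data perturbed, and by Anagnostides and Sandholm [4] for games. They show that one problem is well conditioned with high probability. This does not control the expected number of bases, which can be exponential on the exceptional event.

Smoothed analysis of the simplex method begins with [14] and was sharpened in [8, 10, 6], among others. These papers follow a line of objectives, under Gaussian noise or, in [8], also Laplace noise. Their shadow bounds use noise in the matrix alone when the right-hand side is the all-ones vector, or is of constant sign with controlled ratios. Their algorithms for general programs perturb the right-hand side too. The best of these bounds have much smaller exponents than ours, and we do not improve them in their own model. In [5] the matrix is fixed, the other data are randomized, and the bound involves geometric parameters of the instance. Average-case results for the self-dual method are in [13, 1].

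Two ideas are borrowed from this literature. One is to charge each basis to one of a family of disjoint optimality events [14]. The other is to show that a typical basis has positive slack margins [10, 6]. The new ingredient is a volume expanding map that also repairs the conditioning of the basis matrix (Lemma 3.1).

## 2 Statement of the Problem and Notations

Fix $m,n\ge1$ and put $d=\min(m,n)$. We write $\|\cdot\|$ for the largest absolute entry, $|\cdot|$ for the Euclidean norm, and $\mathbf 1$ for a vector of ones. Vector inequalities are coordinatewise, and $C$ denotes absolute constants. A *square pair* is a pair $B=(I,J)$ consisting of a set of rows and a set of columns with $|I|=|J|$. Unless stated otherwise, these sets are nonempty.

**Definition 2.1.** A square pair is *optimal for the game* $\Gamma\in\mathbb R^{m\times n}$ if there are a number $v$ and probability vectors $x,y$, vanishing outside $J$ and $I$ respectively, such that
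$$\Gamma x\ge v\mathbf 1\ \text{ with equality on } I,\qquad \Gamma^ty\le v\mathbf 1\ \text{ with equality on } J.$$
It is *strict* if one can also arrange that $x_J>0$, $y_I>0$, and the remaining inequalities are strict. It is *$\delta$-optimal* if it is optimal for some $\Gamma'$ with $\|\Gamma'-\Gamma\|\le\delta$. We denote by $N_\delta(\Gamma)$ the number of $\delta$-optimal pairs.

For linear programs, fix a set $E$ of equality rows and a set $F$ of free variables, and consider
$$\mathcal P(A,b,c):\begin{cases}\inf cx\\ Ax\ge b,\ \text{with equality on }E\\ x_j\ge0\ \ (j\notin F)\end{cases}\qquad \mathcal P^D(A,b,c):\begin{cases}\sup by\\ A^ty\le c,\ \text{with equality on }F\\ y_i\ge0\ \ (i\notin E).\end{cases}$$
The main problem of [11] has $E=\emptyset$ and all variables free. The one proposed at the end of [11] has $E=F=\emptyset$, and we call it *canonical*.

**Definition 2.2.** A *basis* is a square pair with $I\supseteq E$, $J\supseteq F$ and $A_{IJ}$ invertible. Its solutions are $x_J=A_{IJ}^{-1}b_I$ and $y_I=(A_{IJ}^t)^{-1}c_J$, extended by zero. The basis is *optimal* if both are feasible, and *nontrivial* if $x\ne0$ and $y\ne0$.

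Our hypothesis on the noise is the following. A density is called unimodal when its superlevel sets are intervals.

**(H)** *The entries of the $m\times n$ matrix $G$ are independent, lie in $[-1,1]$, and have unimodal densities bounded by $1/\sigma$.*

This forces $\sigma\le2$. For a function $\rho\ge0$ on matrices, set
$$\rho^\eta(\Gamma)=\sup\{\rho(\Gamma'):\|\Gamma'-\Gamma\|<\eta\}.$$
This function is lower semicontinuous. We shall need four simple or known facts.

**Remark 2.3.**

i) *A game has at most one strict pair.* Let $(x,y,v)$ and $(x',y',v')$ belong to strict pairs. Then $v\le y'^t\Gamma x\le v'$, and symmetrically $v'\le y^t\Gamma x'\le v$. Equality holds throughout, so strictness gives $I'\subseteq I$ and $J'\subseteq J$. The reverse inclusions follow in the same way.

ii) *Expanding maps do not decrease volume.* Let $\varphi$ be a Borel map from a Borel subset $\Omega$ of a Euclidean space into that space. Suppose it does not decrease distances, for some Euclidean norm. Its inverse is then 1-Lipschitz for that norm, so $\int_\Omega\Phi\circ\varphi\le\int\Phi$ for every Borel $\Phi\ge0$.

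iii) *Under (H), the density $\rho$ of $G$ satisfies $\int\rho^\eta\le(1+2\eta/\sigma)^{mn}$.* Indeed $\rho^\eta=\prod\rho_{ij}^\eta$. Passing from $\rho_{ij}$ to $\rho_{ij}^\eta$ lengthens each nonempty superlevel interval by $2\eta$, and only levels below $1/\sigma$ occur. In particular $\int\rho^\eta\le e$ for $\eta=\sigma/(2mn)$.

iv) *Sign patterns.* A list of $P\ge1$ real polynomials of degree at most $\Delta\ge1$ in $l$ variables realizes at most $(8e\Delta P)^l$ sign patterns in $\{-,0,+\}^P$. This is a weak form of Warren's theorem [17]; see [3] for the version allowing zeros.

## 3 Nearly Optimal Bases of Matrix Games

The following lemma moves the games for which a pair is nearly optimal into the set where it is strict, without losing volume.

**Lemma 3.1.** *Let $B$ be a square pair, $0<\eta\le1$ and $\delta=\eta^2/(256d^{3/2})$. Let $\mathcal A_B$ be the set of $\Gamma$ with $\|\Gamma\|\le1$ for which $B$ is $\delta$-optimal. There is a Borel map $T$, defined almost everywhere on $\mathcal A_B$, such that:*

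1. *$B$ is strict for $T\Gamma$;*
2. *$\|T\Gamma-\Gamma\|<\eta$;*
3. *$\int_{\mathcal A_B}\Phi(T\Gamma)\,d\Gamma\le\int\Phi(\Gamma)\,d\Gamma$ for every Borel $\Phi\ge0$.*

*Proof.* Put $\tau=\eta/8$, so that $\delta=\tau^2/(4d^{3/2})\le\tau$. Let $l=|I|\le d$, and identify $\mathbb R^I$ and $\mathbb R^J$ with $\mathbb R^l$. Let $u=\mathbf 1/l$, and let $Q$ be the orthogonal projection onto $H=\mathbf 1^\perp$.

**Step 1. Coordinates.** Set
$$D=Q\Gamma_{IJ}Q,\qquad f=Q\Gamma_{IJ}u,\qquad g=Q\Gamma_{IJ}^tu,\qquad w=u^t\Gamma_{IJ}u,$$
so that
$$\Gamma_{IJ}=D+f\mathbf 1^t+\mathbf 1g^t+w\mathbf 1\mathbf 1^t.$$
Let $R$ have the rows $\Gamma_{iJ}-u^t\Gamma_{IJ}$ for $i\notin I$. Let $S$ have the rows $(\Gamma_{IJ}u-\Gamma_{Ij})^t$ for $j\notin J$. Let $Z$ be the block of $\Gamma$ outside the rows $I$ and the columns $J$.

Then $(D,f,g,w,R,S,Z)$ are linear coordinates on $\mathbb R^{m\times n}$, where $f,g\in H$ and $D$ is an operator on $H$, extended by $D\mathbf 1=0$. Inverses and square roots below are taken on $H$. If $l=1$, then $H=\{0\}$ and the coordinates $D,f,g$ are absent.

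For a probability vector $x\in\mathbb R^l$ we have $Q\Gamma_{IJ}x=Dx+f$. Hence $B$ is optimal exactly when there are probability vectors $x,y\in\mathbb R^l$ with
$$Dx+f=0,\quad Rx\ge0,\qquad D^ty+g=0,\quad Sy\ge0. \tag{3.1}$$
The primal and dual values automatically agree, since both equal $y^t\Gamma_{IJ}x$. The pair is strict exactly when one can also have $x,y,Rx,Sy>0$.

**Step 2. The map.** Put $R^*=R+7\tau\mathbf 1\mathbf 1^t$ and $S^*=S+7\tau\mathbf 1\mathbf 1^t$, and define the polytopes
$$X=\Big\{x:\ \mathbf 1^tx=1,\ x\ge\tfrac{\tau}{2l}\mathbf 1,\ R^*x\ge\tau\mathbf 1\Big\},\qquad Y=\Big\{y:\ \mathbf 1^ty=1,\ y\ge\tfrac{\tau}{2l}\mathbf 1,\ S^*y\ge\tau\mathbf 1\Big\}.$$
Let $\Omega$ be the set where $D$ is invertible and $X,Y$ are nonempty. Membership in $\Omega$ depends only on $(D,R,S)$. On $\Omega$ put
$$D_1=(1+\tau)D,\qquad W=(D_1D_1^t)^{-1/2},\qquad W'=(D_1^tD_1)^{-1/2},\qquad O=WD_1=D_1W'.$$
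Thus $O$ is the orthogonal factor in the polar decomposition of $D$. Let $\Pi$ and $\Pi'$ be the nearest point projections of $H$ onto the polytopes $D_1X$ and $D_1^tY$.

The map $T$ keeps $w$ and $Z$, replaces $R,S$ by $R^*,S^*$, and replaces $D,f,g$ by
$$D^*=D_1+\tau O,\qquad f^*=f-\tau W\,\Pi(-f),\qquad g^*=g-\tau W'\,\Pi'(-g).$$
It is semialgebraic, hence Borel.

**Step 3. Strictness.** Let $\Gamma\in\mathcal A_B$ have $D$ invertible, which excludes only a null set. Apply (3.1) to a matrix within distance $\delta$ of $\Gamma$ for which $B$ is optimal. This gives a probability vector $x$ with
$$|Dx+f|\le\sqrt l\,\delta,\qquad Rx\ge-2\delta\mathbf 1.$$
Put $x'=(x+\tau u)/(1+\tau)$. Then $D_1x'=Dx$ and $x'\ge\frac{\tau}{2l}\mathbf 1$. Since $\|R\|\le2$ and $\sum_j|x'_j-x_j|\le2\tau$,
$$R^*x'\ge(7\tau-2\delta-4\tau)\mathbf 1\ge\tau\mathbf 1.$$
So $x'\in X$. In the same way $Y\ne\emptyset$, and therefore $\Gamma\in\Omega$.

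Choose $\hat x\in X$ with $D_1\hat x=\Pi(-f)$. By the nearest point property,
$$|D_1\hat x+f|\le|D_1x'+f|\le\sqrt l\,\delta.$$
Since $D^*=D_1+\tau WD_1$, the two corrections cancel:
$$D^*\hat x+f^*=D_1\hat x+f.$$
All singular values of $D^*$ on $H$ are at least $\tau$. Consequently there is $x^*\in\hat x+H$ with $D^*x^*+f^*=0$ and
$$|x^*-\hat x|\le\frac{\sqrt l\,\delta}{\tau}\le\frac{\tau}{4l}.$$
It follows that $x^*\ge\frac{\tau}{4l}\mathbf 1>0$. Moreover $\|R^*\|<3$, so
$$R^*x^*\ge\Big(\tau-3\sqrt l\cdot\frac{\tau}{4l}\Big)\mathbf 1>0.$$
The same argument, using $(D^*)^t=D_1^t+\tau W'D_1^t$, gives $y^*>0$ with $(D^*)^ty^*+g^*=0$ and $S^*y^*>0$. This proves 1.

**Step 4. Displacement.** We have $f^*-f=-\tau O\hat x$ and $|O\hat x|=|Q\hat x|<1$. Hence $\|f^*-f\|<\tau$, and likewise $\|g^*-g\|<\tau$. Since $\|D\|\le4$ and $\|O\|\le1$, the entries of the block $\Gamma_{IJ}$ change by at most $4\tau+\tau+\tau+\tau=7\tau$.

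A row $\Gamma_{iJ}$ with $i\notin I$ changes by $7\tau\mathbf 1^t+(g^*-g)^t$. A column $\Gamma_{Ij}$ with $j\notin J$ changes by $f^*-f-7\tau\mathbf 1$. All these changes are smaller than $8\tau=\eta$, which proves 2.

**Step 5. Volume.** Fix $(D,R,S)$ as in $\Omega$. With $z=-f$, the map $f\mapsto f^*$ becomes $\varphi(z)=z+\tau W\Pi(z)$. Projections onto convex sets are monotone, so
$$\begin{aligned}\langle\varphi(z)-\varphi(z'),W^{-1}(z-z')\rangle&=\langle z-z',W^{-1}(z-z')\rangle+\tau\langle\Pi(z)-\Pi(z'),z-z'\rangle\\&\ge\langle z-z',W^{-1}(z-z')\rangle.\end{aligned}$$
By the Cauchy–Schwarz inequality, $\varphi$ does not decrease distances in the Euclidean norm defined by $W^{-1}$. The same holds for $g\mapsto g^*$, with $W'$ in place of $W$.

Next, $O(D)$ maximizes the trace inner product $\langle O,D\rangle$ over the orthogonal operators of $H$. Therefore $\langle O(D)-O(D'),D-D'\rangle\ge0$, and $D\mapsto(1+\tau)D+\tau O(D)$ does not decrease Frobenius distances.

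Now integrate $\Phi\circ T$ over $\Omega$, first in $f$ and $g$, then in $D$, and finally in the remaining coordinates. Remark 2.3 ii) applies to the integrations in $f$, $g$ and $D$. The remaining coordinates are only translated. This proves 3. ∎

**Theorem 3.2.** *Let $0<\eta\le M$ and $0\le\delta\le\eta^2/(256Md^{3/2})$. If $\rho\ge0$ is a Borel function vanishing where $\|\Gamma\|>M$, then*
$$\int N_\delta(\Gamma)\,\rho(\Gamma)\,d\Gamma\ \le\ \int\rho^\eta(\Gamma)\,d\Gamma.$$

*Proof.* By scaling and monotonicity in $\delta$, we may assume that $M=1$ and $\delta=\eta^2/(256d^{3/2})$. Let $\chi_B$ be the indicator of the set of games for which $B$ is strict. By properties 1 and 2 of Lemma 3.1, $\rho(\Gamma)\le(\chi_B\rho^\eta)(T\Gamma)$ almost everywhere on $\mathcal A_B$. Property 3 then gives
$$\int_{\mathcal A_B}\rho\le\int\chi_B\,\rho^\eta.$$
Sum over $B$ and use $\sum_B\chi_B\le1$, which is Remark 2.3 i). ∎

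Taking for $\rho$ the indicator of a set gives the inequality in the abstract. Taking a density and using Remark 2.3 iii) gives the following.

**Corollary 3.3.** *If $G$ satisfies (H) and $0<\delta\le1/(256d^{3/2})$, then*
$$\mathbb E\,N_\delta(G)\le\exp\big(32\,mn\,d^{3/4}\sqrt\delta/\sigma\big).$$

## 4 Families of Linear Programs

We first turn a canonical program into a game. Let $[z]$ denote the coordinatewise truncation of a vector $z$ to $[-3,3]$, and put
$$\Gamma(A,b,c;r,s)=A-[rb]\mathbf 1^t-\mathbf 1[sc]^t.$$
The truncation is what makes the sizes of $b$ and $c$ irrelevant.

**Lemma 4.1.** *Let $E=F=\emptyset$ and $\|A\|\le3$. Every nontrivial optimal basis of $\mathcal P(A,b,c)$ is optimal for the game $\Gamma(A,b,c;r,s)$, for some $r,s>0$.*

*Proof.* Let $x,y$ be the solutions of the basis. Choose $r,s>0$ so that $\hat x=rx$ and $\hat y=sy$ are probability vectors. Then $A\hat x\ge rb$, with equality on $I$. Truncation is monotone and fixes $A\hat x$. So $A\hat x\ge\beta:=[rb]$, with equality on $I$. Similarly $A^t\hat y\le\gamma:=[sc]$, with equality on $J$.

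In particular $\beta\hat y=\hat y^tA\hat x=\gamma\hat x$. Call this number $-v$. Then
$$\Gamma\hat x=(A\hat x-\beta)+v\mathbf 1,\qquad\Gamma^t\hat y=(A^t\hat y-\gamma)+v\mathbf 1,$$
as required. ∎

The next proposition applies to an arbitrary family of data. If the count in it is not measurable, its expectation is understood as an outer expectation.

**Proposition 4.2.** *Let $E=F=\emptyset$. Let $G$ be a random matrix with a density $\rho$ vanishing where $\|G\|>1$. Let $0<\eta\le1$ and $0<\delta\le2^{-12}\eta^2d^{-3/2}$. Let $\mathcal F$ be a set of triples $(\bar A,b,c)$ with $\|\bar A\|\le1$, and suppose that*
$$\mathcal G=\{\Gamma(\bar A,b,c;r,s):(\bar A,b,c)\in\mathcal F,\ r,s>0\}$$
*contains a $\delta$-net of cardinality $\nu$ for the norm $\|\cdot\|$.*

*Count the pairs that are nontrivial optimal bases of $\mathcal P(A,b,c)$ for some $(\bar A,b,c)\in\mathcal F$ and some $A$ with $\|A-\bar A-G\|\le\delta$. The expectation of this count is at most $\nu\int\rho^\eta$.*

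*Proof.* Let $\Gamma_1,\dots,\Gamma_\nu$ be the net. Every matrix $A$ in the statement has $\|A\|\le3$. By Lemma 4.1, a counted pair is optimal for a game within distance $2\delta$ of some $\Gamma_h+G$. The count is therefore at most
$$\sum_{h=1}^\nu N_{2\delta}(\Gamma_h+G).$$
Since $\|\Gamma_h+G\|\le8$, Theorem 3.2 with $M=8$ bounds the expectation of each term by $\int\rho^\eta$. ∎

**Theorem 4.3.** *Let $E,F$ be arbitrary and let $G$ satisfy (H). Let the entries of $\bar A(\theta)$, $b(\theta)$, $c(\theta)$ be fixed polynomials of degree at most $\Delta\ge1$ in $\theta\in\mathbb R^k$. Put*
$$\delta_0=2^{-14}\sigma^2(mn)^{-7}.$$
*Let $\mathcal N$ be the number of pairs that are nontrivial optimal bases of $\mathcal P(A,b(\theta),c(\theta))$ for some $\theta$ with $\|\bar A(\theta)\|\le1$ and some $A$ with $\|A-\bar A(\theta)-G\|\le\delta_0$. Then*
$$\mathbb E\,\mathcal N\le\Big(\frac{C\Delta\,(mn)^9}{\sigma^2}\Big)^{k+2}.$$
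*If $E=F=\emptyset$, the exponent $9$ can be replaced by $4$.*

*Proof.* **Step 1. A net.** Let $0<\delta\le1$. Consider the polynomials
$$\bar a_{ij}(\theta)-z,\qquad rb_i(\theta)-z,\qquad sc_j(\theta)-z$$
in the $k+2$ variables $(\theta,r,s)$, where $z$ runs over the multiples of $\delta/3$ in $[-4,4]$. There are at most $75mn/\delta$ of them, each of degree at most $\Delta+1$.

Call $(\theta,r,s)$ admissible if $\|\bar A(\theta)\|\le1$ and $r,s>0$. At two admissible points with the same sign pattern, each of $\bar A$, $[rb]$ and $[sc]$ differs by at most $\delta/3$. Choosing one admissible point from each pattern that has one therefore gives a $\delta$-net of $\mathcal G$. By Remark 2.3 iv), its size satisfies
$$\nu\le(C\Delta\,mn/\delta)^{k+2}. \tag{4.1}$$

**Step 2. The canonical form.** Take $\eta=\sigma/(2mn)$ and $\delta=2^{-14}\sigma^2(mn)^{-3}\ge\delta_0$. Since $d^{3/2}\le mn$, Proposition 4.2 applies. Together with (4.1) and Remark 2.3 iii), it gives the bound with exponent $4$.

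**Step 3. Reduction of the general form.** For $h\in F$, define a linear map $V_h$ by
$$(V_hx)_h=-x_h,\qquad (V_hx)_j=x_j-x_h\ \ (j\in F\setminus\{h\}),\qquad (V_hx)_j=x_j\ \ (j\notin F).$$
Let $\mathcal V$ consist of these maps and the identity. Each $V\in\mathcal V$ is an involution whose columns have $\ell^1$ norm at most $n$.

Every feasible $x$ satisfies $Vx\ge0$ for some $V\in\mathcal V$. Indeed, if $x_F\not\ge0$, take $V_h$ with $x_h$ the least coordinate of $x_F$. Define $\mathcal U$ in the same way from $E$, with $m$ in place of $n$.

Let $(I,J)$ be a nontrivial optimal basis with solutions $x,y$. Choose $V\in\mathcal V$ and $U\in\mathcal U$ with $Vx\ge0$ and $Uy\ge0$. Put $L=mn$ and
$$\hat A=U^tAV/L,\qquad\hat b=U^tb/L,\qquad\hat c=V^tc/L.$$
The residual $Ax-b$ vanishes on $E$, so it is fixed by $U^t$. Likewise $A^ty-c$ is fixed by $V^t$. Hence
$$\hat A(Vx)-\hat b=(Ax-b)/L,\qquad\hat A^t(Uy)-\hat c=(A^ty-c)/L.$$
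The maps $U$ and $V$ only mix coordinates in $E\subseteq I$ and $F\subseteq J$. It follows that $(I,J)$ is a nontrivial optimal basis of the *canonical* program with data $(\hat A,\hat b,\hat c)$.

**Step 4. The transformed noise.** Fix $U$ and $V$. The map $A\mapsto U^tAV/L$ does not increase $\|\cdot\|$, and its inverse increases it by a factor at most $L^2$. The density $\hat\rho$ of $U^tGV/L$ therefore vanishes outside the unit ball and satisfies
$$\int\hat\rho^{\,\eta/L^2}\le\int\rho^\eta\le e,\qquad\eta=\frac{\sigma}{2mn}.$$
The transformed data are still polynomials of degree at most $\Delta$. Apply Proposition 4.2 with $\eta/L^2$ in place of $\eta$ and with $\delta=\delta_0$. By (4.1), the expected count for this choice of $(U,V)$ is at most $(C\Delta(mn)^8/\sigma^2)^{k+2}$. There are at most $(m+1)(n+1)\le4mn$ choices, and the theorem follows. ∎

**Remark 4.4.**

i) *Discrete noise.* In Theorem 4.3 the matrix $A$ may be chosen after $G$ is known, so the noise may be rounded. Divide $[-\sigma/2,\sigma/2]$ into $2^h$ equal cells of length at most $\delta_0$. The bound then holds for noise with independent entries that are uniform on the midpoints of the cells. This takes $h=O(\log(4mn/\sigma))$ random bits per entry.

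ii) *Gaussian noise.* Let the entries of $G$ be independent $N(0,\sigma^2)$ variables with $\sigma\le1$, and put $\kappa=2\sqrt{m+n}$. There are at most $2^{m+n}$ pairs, so the event $\|G\|>\kappa$ contributes at most $2mn(2e^{-2})^{m+n}\le1$ to $\mathbb E\,\mathcal N$. Conditionally on its complement, $G/\kappa$ satisfies (H) with parameter $\sigma/\kappa$. Dividing all data by $\kappa$, we obtain Theorem 4.3 with $\sigma/\kappa$ in place of $\sigma$.

## 5 Ill Posed Problems, Pivot Steps and Equilibria

Our first application is a quantitative counterpart of the main theorem of [11]. As there, only the matrix varies, and well posedness amounts to uniqueness of both the primal and the dual solution. We call a solvable problem *ill posed* if one of these is not unique.

**Corollary 5.1.** *Let $E=\emptyset$ and $|F|\le m$. Fix $b,c$ such that $x=0$ is not primal feasible and $y=0$ is not dual feasible. Let $\|\bar A_0\|,\|\bar A_1\|\le1$, let $G$ satisfy (H), and put $A(t)=(1-t)\bar A_0+t\bar A_1+G$. The expected number of $t\in[0,1]$ for which $\mathcal P(A(t),b,c)$ is solvable but ill posed is at most $C(mn)^{28}\sigma^{-6}$.*

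*Proof.* Almost surely, a fixed maximal minor of the columns in $F$ is nonzero at $t=0$. These columns are then independent for all but at most $d$ values of $t$. At any other value, a solvable problem has an optimal basis. By hypothesis this basis is nontrivial, so $b_I\ne0$ and $c_J\ne0$.

Consider the quantities $x_j$ for $j\in J\setminus F$, $y_i$ for $i\in I$, the primal slacks outside $I$, and the dual slacks outside $J$. There are at most $m+n$ of them. If all are positive, complementarity makes both solutions unique.

By Cramer's rule, each of these quantities, multiplied by $\det A_{IJ}$, is a polynomial in $A$ of degree at most $d$. It is not the zero polynomial, because $b_I\ne0$ and $c_J\ne0$. Almost surely it is nonzero at $A(0)$, and then it has at most $d$ roots on the segment.

The number of ill posed values is thus at most $d+(m+n)d\,\mathcal N$. Apply Theorem 4.3 with $k=\Delta=1$. ∎

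Next, consider a canonical program and fix vectors $p>0$ and $q>0$. Dantzig's self-dual simplex method [9] follows the problems $\mathcal P(A,b-tp,c+tq)$. It starts at large $t$, where the empty basis is optimal, and decreases $t$. Whenever a primal or dual basic variable reaches zero, it makes a dual or primal simplex pivot. It stops at $t=0$, or upon detecting primal or dual infeasibility.

We break ties lexicographically. That is, for all sufficiently small $\varepsilon>0$, the pivots are those made on the data
$$b^\varepsilon=b-(\varepsilon,\dots,\varepsilon^m),\qquad c^\varepsilon=c+(\varepsilon^{m+1},\dots,\varepsilon^{m+n}).$$

**Corollary 5.2.** *Let $E=F=\emptyset$ and $\|\bar A\|\le1$, and let $G$ satisfy (H). Let $A=\bar A+G$, or more generally let $A$ be a measurable function of $G$ within distance $\delta_0$ of $\bar A+G$. For all fixed $b,c$ and all fixed $p,q>0$, the lexicographic self-dual method makes at most $C(mn)^{12}\sigma^{-6}$ pivots in expectation.*

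*Proof.* Fix $A$. The $m+n$ primal and dual basic variables of a basis are obtained from $(b^\varepsilon-tp,c^\varepsilon+tq)$ by an invertible linear map. If two of them vanish at the same $t$, then $(b^\varepsilon,c^\varepsilon)$ satisfies a nontrivial linear equation determined by $A,p,q$ and the basis. For small $\varepsilon>0$ none of these finitely many equations holds.

Hence each pivot leads to a new basis, which is optimal on an interval of positive length and has positive basic variables inside that interval. Every basis reached by a pivot is therefore a nontrivial optimal basis for the line $t\mapsto(b^\varepsilon-tp,c^\varepsilon+tq)$.

Let $\mathcal N_\varepsilon$ be the count of Theorem 4.3 for this line. The number of pivots is at most $\liminf_j\mathcal N_{1/j}$. The bound on $\mathbb E\,\mathcal N_\varepsilon$, with $k=\Delta=1$, does not depend on $\varepsilon$. Fatou's lemma completes the proof. ∎

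Finally we return to games. The rank of a bimatrix game is the rank of the sum of its payoff matrices. A game of rank one can already have exponentially many equilibria. That fact, and the reduction of rank one games to parametrized zero sum games, are in [2]; we use the same reduction below.

**Corollary 5.3.** *Let $\|\bar A\|\le1$, let $P$ have rank $k$ and $\|P\|\le1$, and let $G$ satisfy (H). Give the column player the payoff matrix $A=\bar A+G$ and the row player the payoff matrix $P-A$. The expected number of Nash equilibria is at most $e\,(C(mn)^3/\sigma^2)^k$.*

*Proof.* Each payoff matrix has a density, so the game is almost surely nondegenerate. Every equilibrium $(x,y)$ then has a square pair of supports, which determines it [16]. This pair is optimal for the game $A-\beta\mathbf 1^t$ with $\beta=Px$.

The vector $\beta$ lies in the unit ball of the range of $P$ for the norm $\|\cdot\|$. For $\delta\le1$, this ball has a $\delta$-net of size at most $(3/\delta)^k$. Apply Theorem 3.2 at each point of the net, with $M=3$, $\eta=\sigma/(2mn)$ and $\delta=\eta^2/(768mn)$. ∎

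## 6 Conclusions

We have shown that, on average over a small random perturbation, the games in a ball of inverse polynomial radius share a bounded number of optimal bases. As a result, perturbing a bounded constraint matrix alone makes the expected number of nontrivial optimal bases polynomial in every polynomial family with a fixed number of parameters. The following example shows that both restrictions in this statement are needed.

**Example 6.1.** Take the canonical form with $m=n$ and $c=\mathbf 1$. Let $A$ be any matrix within distance $1/(4n)$ of the identity. For each nonempty $I$, the pair $(I,I)$ has a dual solution with $2/3\le y_i\le4/3$ on $I$. Outside $I$ we have $(A^ty)_j\le1/3$, so this solution is feasible.

If $b=0$, all these $2^n-1$ bases are optimal, with $x=0$. Thus trivial bases cannot be included in the count. If instead $b=\theta$ ranges over $\mathbb R^n$, each of these bases is optimal and nontrivial for $\theta=A\mathbf 1_I$, where $\mathbf 1_I$ is the indicator vector of $I$. Thus the exponential dependence on $k$ cannot be removed.

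The solution $x=0$ must be set aside in the genericity theorem of [11] too. For a single free variable, $b=(0,0,-1)$, $c=1$ and every $A$ near $(1,1,1)^t$, the dual problem has a segment of solutions.

The exponents above have not been optimized. In particular, we do not know whether Theorem 3.2 remains true with $\delta$ equal to $\eta$ divided by a polynomial in $m$ and $n$. Our argument also moves all entries of the basis matrix, so it gives no information about perturbations that preserve a sparsity pattern.
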